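# Sharp Norm Bounds for Spatially Varying Blur, applied to Plug & Play Linearized ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The step size of Plug & Play linearized ADMM, and the regularization weights it can handle, are set by the norm of the blur operator $H$. A uniform blur has norm $1$, but a blur assembled from $P$ kernels and $P$ masks need not. We determine the worst case up to constant factors. For Gaussian and linear motion kernels, $\|H\|^2$ grows like $\log^2P$ on images and like $P^{(d-2)/(d-1)}$ in dimension $d\ge3$. For planar motion along circular arcs it grows like $P^{1/3}$. The proof also removes the $N^\epsilon$ loss from the known $L^2$ bound for maximal averages along $N$ arbitrary directions, in every dimension $d\geq 3$.

## 1. Introduction

Deblurring asks for an image or a volume $x$ given
$$y=Hx+\varepsilon, \tag{1}$$
where $H$ is the blur and $\varepsilon$ is white Gaussian noise of variance $\sigma^2$. Plug & Play (PnP) methods [1] apply a splitting scheme to $\frac1{2\sigma^2}\|Hx-y\|^2+\lambda f(x)$, with a denoiser $\mathcal D$ of noise level $\sigma_{\mathcal D}$ in place of the proximal operator of $f$. For spatially varying blur, Laroche, Almansa, Coupeté and Tassano [2] proposed PnP linearized ADMM (PnP-LADMM):
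$$
\begin{aligned}
x_{k+1}&=\mathcal D\big(x_k-\tfrac{\beta}{L_x}H^T(Hx_k-z_k+u_k)\big),\\
z_{k+1}&=\big(y+\beta\sigma^2(Hx_{k+1}+u_k)\big)/(1+\beta\sigma^2),\\
u_{k+1}&=u_k+Hx_{k+1}-z_{k+1},
\end{aligned}\tag{2}
$$
with $L_x=\lambda/\sigma_{\mathcal D}^2$. Their convergence conditions are $\beta\ge1/\sigma^2$ and $L_x\ge\beta\|H\|^2$, which force
$$\lambda\ \ge\ \frac{\sigma_{\mathcal D}^2}{\sigma^2}\,\|H\|^2. \tag{3}$$
The wider parameter ranges obtained recently in [3] also depend on $\|H\|^2$.

For a uniform blur, $\|H\|=1$. In [2], however, each region of a segmentation receives its own Gaussian or motion kernel, following the O'Leary model [4]. The blur is then discontinuous, so analyses that assume smooth variation, such as [5], do not apply. We ask how large $\|H\|$ can be when only the number $P$ of regions and the type of kernel are known.

This is a question about maximal functions. For averages over segments in $N$ arbitrary directions of the plane, Katz [6] proved the sharp $L^2$ bound $O(\log N)$; see also [7]. In dimension $d\ge3$, after work of Demeter [8], Di Plinio and Parissis [9] obtained $O_\epsilon(N^{(d-2)/(2d-2)+\epsilon})$, with a sharper result for segments of a single length in $\mathbb R^3$. They later treated averages over subspaces [10]. Kim [11] obtained the bound without loss for equidistributed directions. Averages over circles through the evaluation point were studied by Chang, Dosidis and Kim [12], in terms of a thickness parameter and for comparable radii.

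In Section 2 we give bounds without any loss. In dimension $d\geq3$ they cover arbitrary directions and arbitrary anisotropic Gaussians. In the plane they cover arcs of arbitrary radii, lengths and orientations. To our knowledge both results are new. The planar Gaussian case can also be deduced from Katz's theorem.

The main idea is to partition frequency space by Chazelle's hierarchical cuttings [13], a tool from range searching [14]. On each cell, all the kernels that do not cross it are controlled by one maximal operator, through the Poisson representation for tube domains [15, Ch. III]. Angular decompositions of this kind go back to [16, 7]. For arcs we add an $L^2$ intersection argument in the manner of Córdoba [17].

## 2. Model

We first describe the blur, then state the norm bounds and their consequence for PnP-LADMM. Throughout, $d\ge2$, and the constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on $d$.

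### 2.1. O'Leary blur

On $\ell^2(\mathbb Z^d)$ let
$$H=\sum_{i=1}^PU_iK_i. \tag{4}$$
Here $K_i$ is the convolution with a kernel $k_i\ge0$ of sum $1$, and the masks $U_i\ge0$ are diagonal with $\sum_iU_i=Id$. At every pixel,
$$|Hx|\le\max_i|K_ix|, \tag{5}$$
and for each $x$ some binary masks give equality. In particular $\|H\|\le\sqrt P$.

Upper bounds on $\mathbb Z^d$ also hold for finite images. Zero padding is a restriction of (4). For periodic boundaries, extend the masks periodically and test on long truncations of a periodic image.

Let $[X]$ be the pixel such that $X\in[X]+[-\frac12,\frac12)^d$. The *pixelization* of a probability measure $\mu$ on $\mathbb R^d$ is the kernel $k(m)=\mu\{X:[X]=m\}$. We write $g_\Sigma$ for the density of $\mathcal N(0,\Sigma)$.

**Assumption 1.** There are $A,R\ge1$ and matrices $I\preceq\Sigma_i\preceq R^2I$ such that $k_i\le A\,g_{\Sigma_i}$ on $\mathbb Z^d$.

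Sampled and normalized Gaussians with $I\preceq\Sigma\preceq R^2I$ satisfy this with $A\lesssim1$, since $\sum_mg_\Sigma(m)\asymp1$. If $\mu\lesssim\mathcal N(0,\Sigma_0)$, where $\Sigma_0$ may be singular, then its pixelization satisfies
$$k\lesssim g_I*\mu\lesssim g_{\Sigma_0+I}. \tag{6}$$
By John's ellipsoid theorem, this covers the uniform measure on any bounded convex set of any dimension that contains the origin, with $R\lesssim 1+\text{diameter}$. Linear motion blur and convex defocus are therefore included.

### 2.2. Norm bounds

Set
$$\Phi_2(N)=\log(2N),\qquad \Phi_d(N)=N^{\frac{d-2}{2(d-1)}}\quad(d\ge3).$$

**Theorem 1.** *Under Assumption 1, for all masks,*
$$\|H\|\lesssim A\,\Phi_d\big(\min(P,R^{d-1})\big).$$
*Conversely, for all $P,R\geq1$ there are binary masks and sampled Gaussians with $I\preceq\Sigma_i\preceq R^2I$ such that $\|H\|\gtrsim\Phi_d(\min(P,R^{d-1}))$. The same lower bound holds with pixelized centered segments of length at most $2R$.*

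The estimate behind Theorem 1 has the following continuous form.

**Theorem 2.** *Fix $N$ bases of $\mathbb R^d$. Let $MF(X)$ be the supremum of the averages of $|F|$ over all parallelepipeds centered at $X$ whose edges are parallel to the vectors of one of these bases. Then*
$$\|MF\|_{L^2}\lesssim\Phi_d(N)\|F\|_{L^2}.$$
*The same holds for averages over centered segments, of all lengths, in $N$ arbitrary directions.*

A point of an object in uniform planar rigid motion follows a segment or a circular arc. Allowing arcs changes the growth from logarithmic to polynomial.

**Theorem 3.** *Let $d=2$. Suppose that each $k_i$ is the pixelization of normalized arclength on a circular arc containing the origin, full circles being allowed. Then, for all masks,*
$$\|H\|\lesssim P^{1/6}.$$
*For every $P$ there are such kernels and binary masks with $\|H\|\gtrsim P^{1/6}$.*

The lower bounds are proved in Section 3 and the upper bounds in Appendix A.

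### 2.3. Consequence for PnP-LADMM

These theorems give the worst-case order of the threshold (3). The next elementary observation, proved in Appendix B, shows that the factor $\|H\|^2$ in (3) is needed.

**Proposition 1.** *Let $H$ be a matrix and let $\beta\ge1/\sigma^2$. If (3) fails, there is an MMSE denoiser of noise level $\sigma_{\mathcal D}$ for which (2), with $y=0$, has an orbit of period two.*

## 3. Worst-case examples

We now prove the lower bounds. A uniform blur has norm $1$, so we may assume that $P$, and $R$ where it appears, are large. Pixels not mentioned in a construction go to any mask, and unused masks are zero.

### 3.1. Zoom

This is a discrete version of the classical radial examples for Kakeya-type maximal functions. For $1\le l\le L$, use the pixelized segments $[-v,v]$ with
$$v=(2^{l+1},j),\qquad j\in\mathbb Z^{d-1},\quad|j|_\infty\le2^{l+1}.$$
Take $L$ maximal such that there are at most $P$ segments and all satisfy $1+|v|^2\le R^2$. Then $2^{L(d-1)}\asymp\min(P,R^{d-1})$.

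Say that a pixel $m=(m_1,m')$ has level $l$ if $2^{l-1}<m_1\le2^l$ and $|m'|_\infty\le m_1$. There are $\asymp2^{ld}$ such pixels. Give $m$ the segment whose $j$ is nearest to $2^{l+1}m'/m_1$. With $t_m=m_1/2^{l+1}\le\frac12$, we have $|t_mv-m|_\infty\le\frac14$.

Suppose $d\ge3$, and let $x$ be the indicator of the origin. We have $[tv]=m$ whenever $|t-t_m|<2^{-l-3}$, so $Hx(m)\ge2^{-l-3}$. Level $L$ alone gives $\|H\|^2\gtrsim2^{L(d-2)}$.

Suppose $d=2$. Let $x(a,b)=1/a$ for $1\le a\le2^L$ and $|b|\le3a$, and let $x=0$ elsewhere. Then $\|x\|^2\lesssim L$. For each $1\le a\le m_1$, the values of $t$ with $[tv]_1=m_1-a$ have probability $2^{-l-2}$ in $[-1,1]$. For these values, $m-[tv]=(a,b)$ with $|b|\le a+\frac54\le 3a$. Hence
$$Hx(m)\ge2^{-l-2}\sum_{a\le m_1}\frac1a\gtrsim l\,2^{-l}.$$
It follows that $\|Hx\|^2\gtrsim L^3$, so $\|H\|\gtrsim L$.

By (6), the sampled Gaussian of covariance $vv^T+I$ dominates a constant multiple of the segment kernel. Since $x\ge0$, both lower bounds also hold for Gaussians.

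### 3.2. Rotation

Let $n=\lfloor P^{1/3}\rfloor$. Divide the pixels of $[n^2,2n^2)^2$ into $n^3$ horizontal runs of $n$ pixels. For a run starting at $b$, let $\mathcal C$ be the circle through $b$ that is tangent to the horizontal axis at the origin. Its radius $|b|^2/(2b_2)$ lies in $[n^2,3n^2]$. Give this run the pixelized circle $b-\mathcal C$, which contains the origin.

Let $x$ be the indicator of the pixels in $[-2n,2n]\times[-1,1]$. The points $X\in\mathcal C$ within arclength $n$ of the origin satisfy $|X_1|\le n$ and $0\le X_2\le\frac12$. They carry mass at least $1/(3\pi n)$. For such $X$ and any $m$ in the run, $x(m-[b-X])=1$.

Thus $Hx\gtrsim1/n$ on $n^4$ pixels, while $\|x\|^2\lesssim n$. This gives $\|H\|^2\gtrsim n\asymp P^{1/3}$.

### 3.3. Trajectories with a corner

Some restriction on the trajectories is necessary. Let $k_i$ be the pixelized path $(0,0)\to(0,i)\to(P,i)$, and use it on row $i$. Let $x$ be the indicator of $\{-P,\dots,P\}\times\{0\}$. Then $Hx\ge\frac12$ on $\{0,\dots,P\}\times\{1,\dots,P\}$, so $\|H\|^2\ge P/8$.

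| Kernels | Dimension | Worst-case order of $\Vert H\Vert^2$ |
|---|---|---|
| Gaussian or linear motion | $2$ | $\log^2(2P)$ |
| Circular arcs | $2$ | $P^{1/3}$ |
| Paths with one corner | $2$ | $P$ |
| Gaussian or linear motion | $d\ge3$ | $P^{(d-2)/(d-1)}$ |

**Table 1.** Growth with the number of regions, for kernels of unrestricted size.

## 4. Conclusion

We found the worst-case norm of an O'Leary blur, up to constants, for the kernel families of Table 1. By (3), this is also the worst-case growth of the smallest regularization weight allowed by the conditions of [2] for a fixed denoiser. The cost is logarithmic for planar Gaussian blur and linear motion. It becomes polynomial for curved motion and for volumes. We did not optimize the constants, and a particular segmentation may have a much smaller norm.

## A. Norm of the blur operator

This appendix proves the upper bounds. Norms are $L^2$ or $\ell^2$ norms. Suprema are taken over arbitrary finite subfamilies, and the bounds extend to countable families by monotone convergence. Partitions are understood up to null sets.

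For $e\neq0$, let
$$\mathcal M_eF(X)=\sup_{t>0}\frac1{2t}\int_{-t}^t|F(X-se)|\,ds.$$
By the one-dimensional Hardy–Littlewood theorem, $\|\mathcal M_eF\|\lesssim\|F\|$. Moreover, $\mathcal M_eF$ dominates every average of $|F|$ along $e$ against an even density that is nonincreasing on $\mathbb R_+$.

**Lemma 1.** *Suppose $k_i\le g_{I/2}*\nu_i$ on $\mathbb Z^d$, for finite positive measures $\nu_i$. For each $x\in\ell^2$ there is $F\ge0$ with Fourier support in $[-2,2]^d$ such that $\|F\|\lesssim\|x\|$ and $\|Hx\|\lesssim\|\max_i\nu_i*F\|$.*

*Proof.* Let
$$\psi(X)=\prod_{l=1}^d\Big(\frac{\sin^2X_l}{X_l^2}+\frac{\sin^2(X_l+1)}{(X_l+1)^2}\Big)\asymp\prod_{l=1}^d\frac1{1+X_l^2}.$$
Its Fourier support lies in $[-2,2]^d$. Put $F=\sum_m|x(m)|\,\psi(\cdot-m)$. Since $\psi$ is integrable and $\sum_m\psi(\cdot-m)$ is bounded, Cauchy–Schwarz gives $\|F\|\lesssim\|x\|$.

For $Y\in[0,1]^d$ we have $g_{I/2}\lesssim\psi(\cdot+Y)$. Hence $|K_ix(m)|\lesssim\nu_i*F(m+Y)$. Now use (5), square, integrate in $Y$ and sum in $m$. ∎

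### A.1. Gaussian and linear motion kernels

Let $\kappa$ be the probability density proportional to $\prod_{k=1}^{d+1}(s^2+k^2)^{-1}$. By partial fractions,
$$\hat\kappa(t)=\sum_{k=1}^{d+1}\alpha_ke^{-k|t|},$$
with real coefficients $\alpha_k$ that depend only on $d$.

For a tuple $V=(v_1,\dots,v_d)$ of nonzero vectors, possibly dependent, let $Q_V$ be the law of $\sum_lS_lv_l$, where the $S_l$ are independent with density $\kappa$. Then
$$\hat Q_V(\xi)=\prod_l\hat\kappa(v_l\cdot\xi),\qquad|Q_V*F|\le\mathcal M_{v_1}\cdots\mathcal M_{v_d}F. \tag{7}$$

A *cell* is a nonempty open cone defined by at most $2d$ homogeneous linear inequalities. We say that $V$ *crosses* a cell $\Gamma$ if some $v_l\cdot\xi$ takes both signs on $\Gamma$. Define $F_\Gamma$ by $\hat F_\Gamma=1_\Gamma\hat F$, and put
$$M_\Gamma F=\sup_{V\text{ not crossing }\Gamma}|Q_V*F_\Gamma|.$$

**Lemma 2.** *For every cell, $\|M_\Gamma F\|\lesssim\|F_\Gamma\|$.*

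*Proof.* A cell splits into $O(1)$ simplicial cones. We may therefore assume that $\Gamma=\{\sum_at_ab_a:t_a>0\}$ for a basis $(b_a)$, with dual basis $(b_a^*)$.

If $v\cdot\xi$ does not change sign on $\Gamma$, the numbers $v\cdot b_a$ are all nonnegative or all nonpositive. Thus
$$|v\cdot\xi|=\sum_a|v\cdot b_a|\,|b_a^*\cdot\xi|\qquad(\xi\in\Gamma).$$
So if $V$ does not cross $\Gamma$, then on $\Gamma$ the symbol $\hat Q_V$ is a combination, with fixed coefficients, of $(d+1)^d$ functions of the form $\exp(-\sum_as_a|b_a^*\cdot\xi|)$ with $s_a\ge0$.

Each of these is the symbol of a composition of Cauchy averages along $b_1^*,\dots,b_d^*$. Hence $M_\Gamma F\lesssim\mathcal M_{b_1^*}\cdots\mathcal M_{b_d^*}F_\Gamma$. ∎

A *hierarchy* on a cell $\Gamma_0$ is a sequence $\mathcal C_0=\{\Gamma_0\},\mathcal C_1,\dots,\mathcal C_J$ of partitions into cells, where each cell of $\mathcal C_{j-1}$ is the union of $O(1)$ cells of $\mathcal C_j$. Let $c_j(V)$ be the number of cells of $\mathcal C_j$ crossed by $V$.

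**Lemma 3.** *Given a hierarchy and $F=F_{\Gamma_0}$, there are functions $G_j\geq0$ with $\|G_j\|\lesssim\|F\|$ such that, for all $V$,*
$$|Q_V*F|\lesssim G_0+\sum_{j=0}^{J-1}c_j(V)^{1/2}G_{j+1}+|Q_V*F_V|. \tag{8}$$
*Here $F_V$ is the sum of the $F_\Gamma$ over the cells of $\mathcal C_J$ crossed by $V$.*

*Proof.* Put $G_j=(\sum_{\Gamma\in\mathcal C_j}(M_\Gamma F)^2)^{1/2}$. Lemma 2 and Plancherel's theorem give $\|G_j\|\lesssim\|F\|$.

The parent of a crossed cell is crossed. So $\Gamma_0$ is partitioned into the maximal uncrossed cells and the crossed cells of $\mathcal C_J$. There are $O(c_j(V))$ maximal uncrossed cells at level $j+1$. Apply Cauchy–Schwarz at each level. ∎

We use the following theorem of Chazelle [13], in the form stated in [14].

**Hierarchical cuttings.** *For each $D\ge1$ there are $\rho>1$ and $C$ with the following property. Given $n$ hyperplanes in $\mathbb R^D$ and $1\le r\le n$, put $J=\lceil\log_\rho r\rceil$. There are partitions $\Xi_0=\{\mathbb R^D\},\Xi_1,\dots,\Xi_J$ into possibly unbounded simplices (intersections of at most $D+1$ half-spaces) such that:*

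- *each simplex of $\Xi_{j-1}$ is the union of at most $C$ simplices of $\Xi_j$;*
- *$\Xi_j$ has at most $C\rho^{jD}$ simplices;*
- *the interior of each simplex of $\Xi_j$ meets at most $n\rho^{-j}$ of the hyperplanes.*

**Lemma 4.** *Let $E_1,\dots,E_N$ be $d$-tuples of nonzero vectors. Let $\mathcal V_i$ be the set of tuples obtained by multiplying the vectors of $E_i$ by arbitrary positive scalars. Then*
$$\Big\|\max_i\sup_{V\in\mathcal V_i}|Q_V*F|\Big\|\lesssim\Phi_d(N)\|F\|.$$

*Proof.* The map $V\mapsto Q_V*F$ is continuous into $L^2$, so we may assume that the $dN$ vectors are in general position. By splitting $F$ in two and using symmetry, we may also assume that $\hat F$ is supported in $\{\xi_d\ge0\}$.

The orthogonal complements of the vectors define $dN$ hyperplanes in $\{\xi_d=1\}\simeq\mathbb R^{d-1}$. Take a hierarchical cutting with $r=N^{1/(d-1)}$. The cones over its simplices form a hierarchy. All $V\in\mathcal V_i$ cross the same cells as $E_i$.

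Each cell of $\mathcal C_J$ is crossed by at most $dN/r$ of the tuples $E_i$. By (7), the supremum of the last term of (8) has squared norm at most a constant times
$$\sum_i\|F_{E_i}\|^2\le\frac{dN}r\|F\|^2\lesssim\Phi_d(N)^2\|F\|^2.$$

If $d=2$, then $c_j(E_i)\le2$ and $J\lesssim\log(2N)$, so (8) proves the claim.

If $d\ge3$, put $q=\rho^{(d-2)/2}>1$, so that $q^J\asymp\Phi_d(N)$. Counting crossings cell by cell gives
$$\sum_ic_j(E_i)\lesssim\rho^{j(d-1)}\cdot N\rho^{-j}=Nq^{2j}.$$
The average over $i$ of $\sum_{j<J}q^{J-j}c_j(E_i)$ is therefore $O(q^{2J})$. By Markov's inequality, at least half of the indices satisfy
$$c_j(E_i)\lesssim q^{j-J}\,\Phi_d(N)^2\qquad\text{for all }j<J.$$
For these indices, the sum in (8) is at most a constant times $\Phi_d(N)\sum_jq^{(j-J)/2}G_{j+1}$. This function does not depend on $i$ and has norm $O(\Phi_d(N)\|F\|)$.

Repeat the argument on the remaining indices, with a new cutting each time. The total cost is $\sum_{k\geq0}(2^{-k}N)^{(d-2)/(2d-2)}\lesssim\Phi_d(N)$. ∎

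**Lemma 5.** *If $R\ge1$ and $\hat F$ is supported in $[-2,2]^d$, then*
$$\Big\|\sup_{|v_1|,\dots,|v_d|\le R}|Q_V*F|\Big\|\lesssim\Phi_d(R^{d-1})\|F\|.$$

*Proof.* Treat separately the $2d$ cones over the faces of $[-1,1]^d$. Subdividing a face dyadically gives a hierarchy, which we stop at $J=\lceil\log_2R\rceil$. A hyperplane meets the interiors of $O(2^{j(d-2)})$ cubes of level $j$, so $c_j(V)\lesssim2^{j(d-2)}$ for every $V$.

We claim that, for each $\Gamma\in\mathcal C_J$,
$$\Big\|\sup_{|v_l|\le R}|Q_V*F_\Gamma|\Big\|\lesssim\|F_\Gamma\|. \tag{9}$$
The support of $\hat F_\Gamma$ lies within $O(1/R)$ of a line $\mathbb Re$. So $F_\Gamma$ is unchanged by convolution along $e^\perp$ with $R^{1-d}\varphi(\cdot/R)$, for a fixed Schwartz function $\varphi$. For $b\in e^\perp$ this gives
$$|F_\Gamma(X-b)|\lesssim\Big(1+\frac{|b|}R\Big)^dF^*(X),\qquad F^*(X)=\int_{e^\perp}\frac{R^{1-d}\,|F_\Gamma(X-Y)|}{(1+|Y|/R)^{d}}\,dY,$$
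and $\|F^*\|\lesssim\|F_\Gamma\|$.

Write $v_l=a_le+b_l$ with $b_l\in e^\perp$ and $|b_l|\le R$. Since $(1+|s|)^d\kappa(s)\lesssim(1+s^2)^{-1}$,
$$|Q_V*F_\Gamma(X)|\lesssim\mathbb E\Big[\prod_l(1+|S_l|)^d\;F^*\Big(X-\sum_la_lS_le\Big)\Big]\lesssim(\mathcal M_e)^dF^*(X).$$
This proves (9).

By (9) and Cauchy–Schwarz over the $c_J(V)$ crossed cells, the last term of (8) contributes $O(2^{J(d-2)/2}\|F\|)$. The total cost is $\sum_{j=0}^J2^{j(d-2)/2}\lesssim\Phi_d(R^{d-1})$. ∎

**Proof of Theorem 1 (upper bound).** Apply Lemma 1 with $\nu_i=A\,\mathcal N(0,\Sigma_i-I/2)$. Let $V_i$ consist of the principal axes of this Gaussian, scaled by the standard deviations, which lie in $(0,R]$. The standard normal density is $O(\kappa)$, so $\nu_i\lesssim A\,Q_{V_i}$. Lemma 4 gives the bound $A\Phi_d(P)$, and Lemma 5 gives $A\Phi_d(R^{d-1})$. ∎

**Proof of Theorem 2.** Up to a constant, it suffices to use dyadic edge lengths. Since $1_{[-1,1]}\lesssim\kappa$, the average of $|F|$ over $X+\sum_l[-v_l,v_l]$ is $O(Q_V*|F|(X))$. For a segment $[-v,v]$, take $V=(v,\dots,v)$ and use that $S_1+\dots+S_d$ has a positive continuous density. Lemma 4 applies in both cases. ∎

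### A.2. Circular arcs

Now $d=2$. Let the $i$-th arc have radius $r_i$, center $r_in_i$ and unit tangent $\tau_i$ at the origin. Let $\theta_i$ be the smaller of its angle and $\pi$. The arc lies in $\gamma_i([-1,1])$, where
$$\gamma_i(s)=r_i\sin(\theta_is)\,\tau_i+r_i(1-\cos\theta_is)\,n_i.$$
Fix a smooth $\chi\ge0$ supported in $(-2,2)$ and equal to $1$ on $[-1,1]$. Let $\nu_i$ be the image of $\chi(s)\,ds$ under $\gamma_i$. It dominates normalized arclength on the arc, so $k_i\lesssim g_{I/2}*\nu_i$.

**Normalization.** Put $w_i=r_i\theta_i^2$. Let $B_i$ be the matrix with columns $r_i\theta_i\tau_i$ and $w_in_i$, and let
$$W_i(X)=|\det B_i|^{-1}(1+|B_i^{-1}X|)^{-12}.$$
Since $\kappa(s)\asymp(1+|s|)^{-6}$, the function $W_i$ is at most a constant times the density of $Q_V$, where $V$ lists the columns of $B_i$.

The normalized curve is
$$B_i^{-1}\gamma_i(s)=\Big(\frac{\sin\theta_is}{\theta_i},\ \frac{1-\cos\theta_is}{\theta_i^2}\Big).$$
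On $[-2,2]$, this curve and each of its derivatives are bounded uniformly in $i$. Its first two derivatives have determinant $1$. Writing $\eta=B_i^T\xi$, van der Corput's lemma [18, Ch. VIII] gives $|\hat\nu_i(\xi)|\lesssim|\eta|^{-1/2}$.

If $\theta_i\le\frac12$ and $|\eta_1|\ge8|\eta_2|$, the derivative of the phase has size at least $|\eta_1|/4$. In that region $\hat\nu_i$ and all its $\eta$-derivatives decay rapidly, uniformly in $i$.

**Frequency pieces.** Fix a smooth real function $a$ supported in $\frac12\le|\eta|\le2$ with $\sum_{\omega=1,2,4,\dots}a(\eta/\omega)=1$ for $|\eta|\ge1$. If $\theta_i>\frac12$, set $a_i=a$. Otherwise let $a_i$ be $a$ times a fixed smooth function, homogeneous of degree $0$, that equals $1$ for $|\eta_1|\le8|\eta_2|$ and $0$ for $|\eta_1|\ge9|\eta_2|$.

Let $T_{i,\omega}$ be the Fourier multiplier with symbol
$$m_{i,\omega}(\xi)=\hat\nu_i(\xi)\,a_i(B_i^T\xi/\omega).$$
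We have
$$|m_{i,\omega}|\lesssim\omega^{-1/2},\qquad\text{and on its support}\quad|\xi|\asymp\omega/w_i,\quad|\tau_i\cdot\xi|\lesssim\theta_i|\xi|. \tag{10}$$
The remainder $\hat\nu_i-\sum_\omega m_{i,\omega}$ is a Schwartz function of $\eta$, uniformly in $i$. Hence
$$|\nu_i*F|\lesssim W_i*|F|+\sum_\omega|T_{i,\omega}F|. \tag{11}$$

**Lemma 6.** *Let $q$ be a nonzero real solution of $q'''=-\theta^2q'$, where $0<\theta\le\pi$. Put $|q|_*=|q(0)|+|q'(0)|+|q''(0)|$. For every $\delta>0$, the set $\{s\in[-2,2]:|q(s)|\le\delta\}$ has measure $O((\delta/|q|_*)^{1/2})$.*

*Proof.* Normalize $|q|_*=1$. We may assume that $\delta$ is small. Gronwall's inequality, used in both directions, gives $|q|+|q'|+|q''|\asymp1$ and $|q'''|\lesssim1$ on $[-2,2]$.

So $[-2,2]$ splits into $O(1)$ intervals, on each of which $|q|$, $|q'|$ or $|q''|$ is bounded below. On such an interval the sublevel set is, respectively, empty, of measure $O(\delta)$, or of measure $O(\delta^{1/2})$. ∎

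**Lemma 7.** *Let $\Lambda_{ij}$ be the inverse Fourier transform of $m_{i,\omega}\overline{m_{j,\omega}}$. There are an absolute constant $C_0>1$ and functions $Z_j\ge0$, independent of $i$ and satisfying $\int Z_j\lesssim1$, such that:*

*(a) if $\theta_j\le\theta_i/C_0$, then $|\Lambda_{ij}|\lesssim\omega^{1/2}W_j$;*

*(b) if $\theta_j\le C_0\theta_i$, then $|\Lambda_{ij}|\lesssim\omega^{1/2}Z_j$.*

*Proof.* We first prove a general estimate under the hypothesis $\theta_j\le K\theta_i$, with constants depending on $K$. It will be used with $K=1$ to prove (a) and fix $C_0$, and then with $K=C_0$ to prove (b).

We may assume that the two supports meet. By (10), $w_i\asymp w_j$ and $|\tau_i\cdot n_j|\lesssim\theta_i$. Therefore the matrix
$$B_j^{-1}B_i=\frac{w_i}{w_j}\begin{pmatrix}(\theta_j/\theta_i)\,\tau_i\cdot\tau_j&\theta_j\,n_i\cdot\tau_j\\ \theta_i^{-1}\,\tau_i\cdot n_j&n_i\cdot n_j\end{pmatrix} \tag{12}$$
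is bounded. So the curves $\tilde\gamma_i=B_j^{-1}\gamma_i$ and $\tilde\gamma_j=B_j^{-1}\gamma_j$ are bounded. Also, the product of the two cutoffs is a bump function of $B_j^T\xi/\omega$ with bounded derivatives. Writing $\zeta=B_j^{-1}X$, we obtain
$$|\Lambda_{ij}(X)|\lesssim\frac{\omega^2}{|\det B_j|}\iint_{[-2,2]^2}\big(1+\omega|\zeta-\tilde\gamma_i(s)+\tilde\gamma_j(t)|\big)^{-12}\,ds\,dt. \tag{13}$$
For $|\zeta|$ larger than a suitable constant $C_1$, this is $O(W_j(X))$.

Assume now that $|\zeta|\le C_1$. The polynomial
$$p_j(\zeta)=\zeta_1^2+\theta_j^2\zeta_2^2+2\zeta_2=\frac{|B_j\zeta+r_jn_j|^2-r_j^2}{r_jw_j}$$
vanishes on $-\tilde\gamma_j$ and has bounded coefficients. Put $q(s)=p_j(\zeta-\tilde\gamma_i(s))$ and $b=X-r_in_i+r_jn_j$. The vector $\gamma_i(s)-r_in_i$ has length $r_i$ and rotates at rate $\theta_i$. Hence, for some angle $\phi$,
$$q(s)=\mathrm{const}+\frac{2r_i|b|}{r_jw_j}\cos(\theta_is+\phi). \tag{14}$$
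In particular $q'''=-\theta_i^2q'$.

If $|\zeta-\tilde\gamma_i(s)+\tilde\gamma_j(t)|\le\delta$, then $|q(s)|\lesssim\delta$. For each $s$, the corresponding values of $t$ have measure $O(\delta)$, because $|\tilde\gamma_j'|\gtrsim1$ and $|\tilde\gamma_j''|\lesssim1$. By Lemma 6, these pairs $(s,t)$ have measure $O(\delta^{3/2}|q|_*^{-1/2})$. Summing (13) over $\delta=2^k/\omega$, $k\geq 0$, gives
$$|\Lambda_{ij}(X)|\lesssim\omega^{1/2}\,|\det B_j|^{-1}\,|q|_*^{-1/2}. \tag{15}$$

(a) Take $K=1$. We have $|X|\lesssim r_j\theta_j$ and $r_i\asymp r_j(\theta_j/\theta_i)^2$. If $\theta_j\le\theta_i/C_0\le\pi/C_0$ and $C_0$ is large, then $|b|\ge r_j/2$. By (14),
$$|q'(0)|+|q''(0)|\gtrsim r_i\theta_i^2/w_j\asymp1.$$
So (15) gives (a).

(b) Take $K=C_0$ and use $|q|_*\ge|q(0)|=|p_j(\zeta)|$. The required bound holds with
$$Z_j(X)=W_j(X)+|\det B_j|^{-1}|p_j(\zeta)|^{-1/2}\,1_{|\zeta|\le C_1}.$$
The identity $4(1+\theta_j^2p_j)=\theta_j^2(\partial_1p_j)^2+(\partial_2p_j)^2$ shows that $|p_j|+|\nabla p_j|\gtrsim1$. The second derivatives of $p_j$ are bounded. So $\{|\zeta|\le C_1:|p_j|\le\delta\}$ has area $O(\delta)$, and $\int Z_j\lesssim1$. ∎

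**Proof of Theorem 3 (upper bound).** By Lemma 1, it suffices to show that $\|\max_i|\nu_i*F|\|\lesssim P^{1/6}\|F\|$. We bound the terms of (11) in three parts.

**a) Remainder and high frequencies.** Lemma 4 gives
$$\|\max_iW_i*|F|\|\lesssim\log(2P)\|F\|.$$
By (10) and Plancherel's theorem, $\|\max_i|T_{i,\omega}F|\|\lesssim(P/\omega)^{1/2}\|F\|$. The sum of these bounds over dyadic $\omega>P^{2/3}$ is $O(P^{1/6}\|F\|)$.

**b) Intermediate frequencies.** For $\omega\le P^{2/3}$ we prove
$$\|\max_i|T_{i,\omega}F|\|^2\lesssim\omega^{1/2}\log\big(4P\omega^{-3/2}\big)\|F\|^2. \tag{16}$$
View directions as points of $\mathbb R/\pi\mathbb Z$. By (10), the directions in the support of $m_{i,\omega}$ lie in an interval $I_i$ of length $O(\theta_i)$ centered at $n_i$, possibly the whole circle.

As in [7], we separate the directions by a sparse subset. List the $P$ centers in cyclic order and mark one in every $\lceil\omega^{3/2}\rceil$. There are $N\le2P\omega^{-3/2}$ marks. Each open gap between consecutive marks contains at most $\lceil\omega^{3/2}\rceil$ centers.

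If $I_i$ contains no mark, it lies in the same gap as its center. So each frequency belongs to the supports of $O(\omega^{3/2})$ such symbols. By (10), the sum of $\|T_{i,\omega}F\|^2$ over these indices is $O(\omega^{1/2}\|F\|^2)$.

Let $\mathcal I$ be the set of remaining indices. For $i\in\mathcal I$, a rotation by $O(\theta_i)$ aligns $n_i$ with a mark. The computation (12), with equal values of $w$ and of $\theta$, shows that this rotation changes $W_i$ by at most a constant factor. Lemma 4, applied to the $N$ marked orthonormal bases, gives
$$\|\max_{i\in\mathcal I}W_i*|F|\|\lesssim\log(2N)\|F\|. \tag{17}$$

Take any measurable selection $i(X)\in\mathcal I$, and set $TF(X)=T_{i(X),\omega}F(X)$. The kernel of $TT^*$ is $\Lambda_{i(X)\,i(Y)}(X-Y)$. Its modulus is symmetric in $X$ and $Y$. We split it in two.

- Where $C_0^{-1}<\theta_{i(X)}/\theta_{i(Y)}<C_0$, Lemma 7(b) bounds the integral of the modulus in $X$ by $O(\omega^{1/2})$, uniformly in $Y$. By symmetry and Schur's test, this part has norm $O(\omega^{1/2})$.
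- Elsewhere, Lemma 7(a) bounds the modulus by a constant times $\omega^{1/2}\big(W_{i(X)}(X-Y)+W_{i(Y)}(X-Y)\big)$. By (17) and duality, this part has norm $O(\omega^{1/2}\log(2N))$.

Hence $\|T\|^2\lesssim\omega^{1/2}\log(2N)$. Choosing $i(X)$ to attain the maximum proves (16).

**c) Summation.** By (16), the frequencies $\omega\le P^{2/3}$ contribute at most a constant times
$$\sum_{\omega\le P^{2/3}}\omega^{1/4}\log^{1/2}\big(4P\omega^{-3/2}\big)\,\|F\|\lesssim P^{1/6}\sum_{k\ge0}2^{-k/4}(1+k)^{1/2}\,\|F\|\lesssim P^{1/6}\|F\|.$$
Together with part a), this proves the theorem. ∎

## B. Application to PnP-LADMM

**Proof of Proposition 1.** Let $e$ be a unit vector with $H^THe=\|H\|^2e$, and put $s=\beta\sigma^2\ge1$. For $a>0$, set
$$x_k=(-1)^kae,\qquad z_k=\frac{s}{2+s}Hx_k,\qquad u_k=\frac1{2+s}Hx_k.$$
With $y=0$, these sequences satisfy the last two lines of (2). The input of the denoiser is $(1-c)x_k$, where
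$$c=\frac{3s}{2+s}\cdot\frac{\sigma_{\mathcal D}^2\|H\|^2}{\sigma^2\lambda}.$$
Since $s\ge1$ and (3) fails, $c>1$.

The MMSE denoiser of the uniform prior on $\{be,-be\}$ is
$$\mathcal D(v)=b\tanh\big(b\langle v,e\rangle/\sigma_{\mathcal D}^2\big)\,e.$$
The first line of (2) therefore holds when $a=b\tanh\big(b(c-1)a/\sigma_{\mathcal D}^2\big)$. This equation has a positive solution as soon as $b^2(c-1)>\sigma_{\mathcal D}^2$. ∎
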